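# PRESCRIBING THE EQUILIBRIA OF NON-INTEGRABLE FIELDS IN DIMENSION AT LEAST FOUR, WITH APPLICATIONS TO NONCONVEX ECONOMIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solutions of $0\in F(x)-N(S;x)$, for a smooth field $F$ and a compact smooth domain $S\subset\mathbb R^n$, when $S$ is perturbed without a uniform radius of prox-regularity. Let $n\ge4$, and let $U$ be a connected open part of $\partial S$ on which $F$ is nowhere integrable and nowhere an inner normal. Assume that the solutions in $U$ form a compact set. We prove that arbitrarily small, uniformly bi-Lipschitz deformations of $S$ can replace these solutions by any finite subset of $U$, with any indices $\pm1$ having the same total. In every dimension $n\ge2$, a boundary solution at which $F\ne0$ and a second order condition holds survives all small perturbations if and only if $F$ is integrable near it. We apply the method to one-firm economies with at least four goods and non-integrable market clearing prices. Under connectedness and index assumptions, an arbitrarily small change of the technology, preserving free disposal, makes a prescribed efficient plan the only marginal pricing equilibrium.

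*2020 Mathematics Subject Classification.* 49J53, 47J20, 58A17, 91B50.

*Key words and phrases.* Generalized equilibrium, normal cone, prox-regularity, Frobenius condition, marginal pricing.

## 1. Introduction

In [5], Bounkhel and Jofré proved that proximal normals pass to the limit along converging sequences of sets which are all $r$-prox-regular for the same $r>0$. They deduced limit theorems for quasi-equilibrium prices and for generalized equilibria, that is, for solutions of $0\in F(x)-N(S;x)$. The common radius $r$ is a hypothesis on arbitrarily small scales, which no approximate knowledge of $S$ can confirm, so one would like to know what remains without it. Small wrinkles can certainly create new equilibria. The question is whether some equilibrium must stay near an old one, as happens at a strict maximum when $F$ is a gradient.

We show that, for smooth data, the answer is governed by the Frobenius condition. An equilibrium satisfying a second order condition survives all Hausdorff-small perturbations exactly when $F$ is integrable near it (Theorem 6.2). For $n\ge4$ much more is true. On a connected part of the boundary where $F$ is nowhere integrable and nowhere an inner normal, a compact set of equilibria can be replaced by any finite set with the same total index. This can be done without changing the topology of $S$ and with bounded slopes (Theorem 6.1). For example, on the unit ball of $\mathbb R^n$, $n\ge4$, the affine field
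$$F(x)=(\tau x_2,-\tau x_1,0,\dots,0,1)\tag{1.1}$$
has the north pole as its only equilibrium. If $\tau=0$, every nearby closed set has an equilibrium near that pole. If $\tau\ne0$, every point of the sphere other than the south pole is the *only* equilibrium on some arbitrarily small deformation of the ball. Thus the existence theorems based on the Euler characteristic [1, 9] apply to all these sets, while the position of the equilibrium is not determined even approximately by their shape.

The closest constructions known to us come from contact topology. Giroux's elimination lemma [11] cancels two suitable tangencies of a surface with a contact structure in dimension three, and it is the model for Proposition 4.1. Hypersurfaces of higher dimensional contact manifolds are modified by $C^0$-small perturbations in [6]. In the contact case, tangencies can also be moved, though not cancelled, by the transitivity theorem of [4]. Gromov's $h$-principle removes tangencies of *immersions* [10, Theorem 14.2.2]. Cardona and Presas [7] treat embeddings with overtwisted complement and a class of embeddings of codimension at least two. Here we need embedded hypersurfaces, arbitrary nowhere integrable hyperplane fields, and a convex constraint on the normals, which in economics expresses free disposal.

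Section 2 fixes the notation. Sections 3 and 4 prove an abstract theorem on graphs. It is applied to nonconvex economies in Section 5 and to generalized equilibria in Section 6.

## 2. Preliminaries

Smooth means $C^\infty$. For a closed set $S\subset\mathbb R^n$ and $x\in S$, the *proximal normal cone* $N(S;x)$ consists of the vectors $v$ for which there is $c>0$ such that $\langle v,x'-x\rangle\le c\|x'-x\|^2$ for all $x'\in S$ near $x$.

A *smooth domain* is a compact $n$-dimensional submanifold with boundary of $\mathbb R^n$. It is uniformly $r$-prox-regular for some $r>0$. At a boundary point its proximal and Clarke normal cones both equal $\mathbb R_+\nu(x)$, where $\nu$ is the outer unit normal.

**Definition 2.1.** Let $F$ be a smooth vector field. The set of its *(generalized) equilibria* over a closed set $S$ is
$$\operatorname{Eq}(F,S):=\{x\in S: F(x)\in N(S;x)\}.$$
Suppose that $\partial S$ is smooth, and let $F^{\tan}$ be the tangential part of $F$ on $\partial S$. At an equilibrium $x\in\partial S$ with $F(x)\neq0$, the derivative of $-F^{\tan}$ is the bilinear form
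$$J(u,v):=\big\langle\|F(x)\|\,D\nu(x)u-DF(x)u,\;v\big\rangle,\qquad u,v\in T_x\partial S .$$
We call such an $x$ *nondegenerate*, of *index* $\operatorname{sign}\det J$, if $J$ is nonsingular. We call it *coercive* if $J(v,v)>0$ for $v\neq0$.

If $U\subset\partial S$ is open and the zeros of $F^{\tan}$ in $U$ form a compact set, $\operatorname{ind}(F,U)$ denotes the Poincaré–Hopf index of $-F^{\tan}$ on $U$.

**Definition 2.2.** Put $\theta_F:=\sum_iF_i\,dx_i$. The field $F$ is *non-integrable at* $x$ if $\theta_F\wedge d\theta_F\ne0$ at $x$. It is *integrable near* $x$ if this form vanishes on a neighbourhood of $x$.

By the theorem of Frobenius, if $F(x)\ne0$ and $F$ is integrable near $x$, then locally $F=\lambda\nabla u$ with $u$ and $\lambda>0$ smooth. We shall also use the standard transversality theorems [13] and the next two results.

**Theorem 2.1** ([16]). *If $F$ has no zero in the smooth domain $S$, then $\operatorname{ind}(F,\{x\in\partial S:\langle F,\nu\rangle>0\})$ equals the Euler characteristic $\chi(S)$.*

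**Theorem 2.2** ([8]). *Let $X_1,\dots,X_j$ be smooth vector fields on a connected manifold which, together with their iterated brackets, span every tangent space. Then any two points are joined by a finite concatenation of integral arcs of the fields $\pm X_i$.*

Three auxiliary smooth functions will be used throughout.

- $\xi$ is a radial cutoff with values in $[0,1]$, equal to $1$ on the ball of radius $1/2$ and supported in the open unit ball.
- For $\tau>0$, $\sigma_\tau\in C_c^\infty(\mathbb R)$ satisfies $\sigma_\tau(s)=s$ near $0$, $\ 0\le\sigma_\tau(s)/s\le1$ and $-\tau\le\sigma_\tau'\le1$.
- For $\tau>0$, $\Theta_\tau$ is convex and equals $s^+=\max(s,0)$ for $|s|\ge\tau$. Hence $s^+\le\Theta_\tau(s)\le s^++\tau$ and $0\le\Theta_\tau'\le1$.

## 3. Graphs, nondegenerate zeros and horizontal arcs

In this section and the next, $U$ is a connected Riemannian manifold without boundary, of dimension $n-1\ge3$. Let $g(x,z)\in T_x^*U$ depend smoothly on $(x,z)$ in an open set $\mathcal O\subset U\times\mathbb R$. For a smooth function $f$ with graph in $\mathcal O$, put
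$$\beta_f:=g(\cdot,f)-df,\qquad \mu_f:=\partial_zg(\cdot,f),\qquad \omega_f:=(d_xg+g\wedge\partial_zg)(\cdot,f).$$
We drop the subscript when $f$ is understood. The zero set $Z(f)$ of $\beta_f$ is the set of points over which the graph of $f$ is tangent to the kernel of $\theta:=dz-g$. Since
$$\theta\wedge d\theta=-\theta\wedge(d_xg+g\wedge\partial_zg),$$
the condition $\omega_f(x)\ne0$ means that $\theta$ is non-integrable at $(x,f(x))$. A direct computation gives
$$d\beta_f=\omega_f-\beta_f\wedge\mu_f,\qquad \beta_{f+h}=\beta_f-dh+h\mu_f+O(h^2).\tag{3.1}$$

At $p\in Z(f)$, let $A_f(u,v)$ be the derivative of $\beta_f$ in the direction $u$, evaluated on $v$. The zero is *nondegenerate*, of *index* $\operatorname{sign}\det A_f$, if $A_f$ is nonsingular. By (3.1),
$$A_f(u,v)-A_f(v,u)=\omega_f(u,v).\tag{3.2}$$
The symmetric part of $A_f$ can be changed at will by changing the second derivatives of $f$ at $p$.

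Fix a smooth function $f_0$, a number $\varepsilon>0$, and an open set $C\subset T^*U$ with convex fibres.

**Definition 3.1.** A function $f$ is *admissible* if $f-f_0\in C_c^\infty(U)$, $|f-f_0|<\varepsilon$, the graph of $f$ lies in $\mathcal O$, and for all $x\in U$,
$$\omega_f(x)\neq0,\qquad df(x)\in C,\qquad g(x,f(x))\in C.$$

**Lemma 3.1.** *Let $f$ be admissible and let $K\subset U$ be compact. There is $\varepsilon_0>0$ such that $f+h$ is admissible whenever $h$ is smooth, supported in $K$, and satisfies*
$$|h(x)|\le\varepsilon_0,\qquad\operatorname{dist}\big(dh(x),[0,\beta_f(x)]\big)\le\varepsilon_0\qquad(x\in K).$$
*If moreover $K\cap Z(f)=\emptyset$ and $h$ is small enough in $C^1$, then $Z(f+h)=Z(f)$.*

*Proof.* The segments $df(x)+[0,\beta_f(x)]=[df(x),g(x,f(x))]$, $x\in K$, form a compact subset of $C$. The other conditions are open conditions on the values of $f$ over $K$. The last assertion follows from (3.1). □

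The next lemma explains why no Morse index will appear below.

**Lemma 3.2.** *Let $\omega\ne0$ be a skew form on $\mathbb R^j$. The nonsingular matrices $A$ with $A-A^T=\omega$ form exactly two path components, distinguished by the sign of $\det A$.*

*Proof.* Choose a basis with $\omega_{12}\ne0$. For $j=2$, suitable linear coordinates $(a,b,c)$ on the symmetric part give $\det A=a^2-b^2-c^2+\omega_{12}^2/4$. Both $\{\det A>0\}$ and $\{\det A<0\}$ are then connected.

Let $j\ge3$, and let $B$ be the leading block of size $j-1$. The function $\det A$ is affine in the last diagonal entry, with slope $\det B$. Prescribing the signs of $\det A$ and $\det B$ therefore gives a bundle of half-lines, whose base is connected by induction. The matrices with $\det B\ne0$ are dense, so it remains to change the sign of $\det B$ while keeping that of $\det A$. For large $R$ this is done by the path
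$$\tfrac12\omega+R\left(\operatorname{diag}(\pm1,1,\dots,1)\oplus\begin{pmatrix}\cos s&\sin s\\ \sin s&-\cos s\end{pmatrix}\right),\qquad0\le s\le\pi .$$
The choice of $\pm$ gives either sign of $\det A$. □

**Lemma 3.3.** *Let $f$ be admissible and let $p$ be a nondegenerate zero. Let $f_1$ be a germ at $p$ with the same $1$-jet as $f$, for which $p$ is nondegenerate of the same index. Then there is an admissible function with zero set $Z(f)$ which equals $f_1$ near $p$ and equals $f$ outside a prescribed neighbourhood of $p$.*

*Proof.* Use a chart centred at $p$. By Lemma 3.2, join $A_f$ to $A_{f_1}$ by a path of nonsingular forms satisfying (3.2). Choose $c>0$ with $\|A(u,\cdot)\|\ge2c\|u\|$ along the path. Each of these forms comes from a germ with the given $1$-jet. By subdividing the path and proceeding in finitely many steps, we may assume $\|A_{f_1}-A_f\|\le\tau$, with $\tau/c$ as small as we wish.

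Put $h:=\xi(x/\rho)(f_1-f)$. For small $\rho$ and $\|x\|\le\rho$ we have
$$\|\beta_f(x)\|\ge c\|x\|,\qquad\|\beta_{f+h}(x)-\beta_f(x)\|\le c'\tau\|x\|,$$
where $c'$ depends only on $\xi$. If $c'\tau<c$, no zero is created. Finally $h\to0$ in $C^1$ as $\rho\to0$, so $f+h$ is admissible. □

Along an arc $\gamma$ we write $T:=\dot\gamma$ and $\zeta:=\omega_f(\cdot,T)$. The arc is *horizontal* for $f$ if $\beta_f(T)=0$.

**Definition 3.2.** A *bridge* from $p$ to $q$ is a smooth embedded horizontal arc $\gamma:[-\delta_0,1+\delta_0]\to U$, $\delta_0>0$, which meets $Z(f)$ exactly at $p=\gamma(0)$ and $q=\gamma(1)$, and which satisfies at these two points
$$\zeta\ne0,\qquad A_f(T,\cdot)=\pm\tfrac12\zeta,\qquad A_f(v,v)>0\ \text{ for }v\in\ker\zeta\setminus\mathbb RT.\tag{3.3}$$
The sign is $+$ at $p$ and $-$ at $q$.

**Proposition 3.1.** *Let $f$ be admissible with $Z(f)$ finite, and let $p,q$ be nondegenerate zeros of indices $-1$ and $+1$ respectively. Then there is an admissible function with the same zeros, equal to $f$ near the zeros other than $p$ and $q$, which has a bridge from $p$ to $q$.*

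*Proof.* We modify $f$ several times, keeping its name and using Lemma 3.1 each time.

*Step 1: the two ends.* At $p$, and likewise at $q$, choose $T$ with $\zeta\ne0$, a vector $V$ with $\zeta(V)=2$, and a complement $H$ of $\mathbb RT$ in $\ker\zeta$. Since $\zeta(T)=0$, there is a form $A$ satisfying (3.2), with $A(T,\cdot)=\pm\zeta/2$, and positive definite on $H$. Then $A(\cdot,T)=(1\pm\frac12)\zeta$, so (3.3) holds. In a basis made of $T$, $V$ and a basis of $H$,
$$\det A=-A(T,V)\,A(V,T)\det(A|_H).$$
This is negative for the sign $+$ and positive for the sign $-$, in agreement with the indices of $p$ and $q$.

Take coordinates $(t,y)$ centred at the zero, with $\partial_t=T$ there, and a germ $\phi$ with the $1$-jet of $f$ and $A_\phi=A$. Let $z(t)$ solve $\dot z=g((t,0),z)(\partial_t)$ with $z(0)=\phi(0,0)$. Since $A(T,T)=0$, we have $\phi(t,0)-z(t)=O(t^3)$. The germ $\phi(t,y)-\phi(t,0)+z(t)$ therefore has the same form $A$, and the $t$-axis is horizontal for it. We insert these germs at $p$ and $q$ by Lemma 3.3.

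Extend the two horizontal segments to an embedded arc which avoids the other zeros. Take tubular coordinates $(t,y)$ in which this arc is the axis $y=0$, with $p$ at $t=0$ and $q$ at $t=1$. For some $\delta\in(0,1/2)$, the axis is horizontal and $\zeta\ne0$ when $|t|\le\delta$ or $|t-1|\le\delta$. Put $p':=(\delta,0)$ and $q':=(1-\delta,0)$.

*Step 2: brackets.* The annihilator of $T$ has dimension at least two. By adding small functions that vanish on the axis and are supported near $p'$ and $q'$, we arrange that $\beta\wedge\zeta\ne0$ at these points. The contraction of $\beta\wedge\omega$ with $T$ is $\beta\wedge\zeta$, so $\beta\wedge\omega\ne0$ there.

Call a point with $\beta\ne0$ *bad* if $\beta\wedge\omega$ vanishes there together with its derivatives in all directions of $\ker\beta$. At a point which is not bad, $\ker\beta$ is bracket generating. Indeed, take a local frame $(X_i)$ of $\ker\beta$ and a field $X_0$ with $\beta(X_0)=1$. The only possibly nonzero components of $\beta\wedge\omega=\beta\wedge d\beta$ are
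$$\phi_{ij}:=(\beta\wedge\omega)(X_0,X_i,X_j)=-\beta([X_i,X_j]).$$
Where they all vanish, $\beta([X_k,[X_i,X_j]])=-X_k\phi_{ij}$.

Badness is a condition of codimension at least two on the $2$-jet of $f$. To see this, note that $\dim U\ge3$ and $\omega\ne0$, so locally there is a constant functional $\Lambda$ on $3$-forms for which $v\mapsto\Lambda(v\wedge\omega)$ is not zero. Choose $0\ne X\in\ker\beta$, depending smoothly on the $1$-jet. A bad jet annihilates both $\Lambda(\beta\wedge\omega)$ and its derivative along $X$. The first function does not involve $D^2f$ and has nonzero derivative with respect to $df$. The second is affine in $D^2f$, with nonzero linear part $-\Lambda(D^2f(X,\cdot)\wedge\omega)$. So the two equations are independent.

Now add to $f$ a small polynomial of degree two, multiplied by a cutoff. We take the cutoff supported near the axis in $\{\delta<t<1-\delta\}$, and equal to $1$ near the points of $[p',q']$ where $\beta\wedge\omega=0$. By parametric transversality, for almost every small polynomial the segment $[p',q']$ contains no bad point.

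*Step 3: an arc with corners.* For small $\tau\in(0,\delta)$, the form $\beta$ has no zero and $\ker\beta$ is bracket generating on
$$O:=\{\delta-\tau<t<1-\delta+\tau,\ \|y\|<\tau\}.$$
This bundle is trivial and of rank at least two. It therefore has a frame $(X_i)$ with $X_1=\partial_t$ at the axis points of $O$ where $t\le\delta$ or $t\ge1-\delta$. Join $p'$ to $q'$ in $O$ by Theorem 2.2, and attach the axis segments $[-\delta,\delta]$ and $[1-\delta,1+\delta]$.

Cut this path into finitely many embedded pieces and erase its loops as follows. Follow the current piece until it first meets a later one, pass to the last piece through that point, and repeat. The result is a simple horizontal arc $\gamma$ with finitely many pieces, which coincides with the axis outside $O$. At each corner two different fields of the frame meet, so the one-sided tangents $T_-$ and $T_+$ are linearly independent.

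*Step 4: rounding the corners.* Near a corner at time $t_c$, write $\gamma(t)=\gamma_-(t)+(t-t_c)^+\gamma_1(t)$ with $\gamma_-$ and $\gamma_1$ smooth. Replace $(t-t_c)^+$ by $\Theta_\rho(t-t_c)$. On an interval of length $2\rho$ the new velocity is within $O(\rho)$ of the segment $[T_-,T_+]$. Hence, for small $\rho$, the rounded arcs are uniformly bi-Lipschitz embeddings with curvature $O(1/\rho)$. They satisfy $\beta(\dot\gamma)=O(\rho)$ on these intervals and $\beta(\dot\gamma)=0$ elsewhere.

Lift the rounded arc by solving $\dot z=g(\gamma,z)(\dot\gamma)$, starting on the graph of $f$. The height $u:=z-f\circ\gamma$ satisfies
$$\dot u=\beta(\dot\gamma)+\mu(\dot\gamma)u+O(u^2).$$
Thus $u=O(\rho^2)$ and $\dot u=O(\rho)$.

We bring $u$ back to zero on the axis interval $1-\delta+\tau<t<1$. Choose a field $V$ along this interval, with compact support, such that $\zeta(V)\ge0$ and $\zeta(V)\not\equiv0$. Replace $\gamma$ by $\gamma+sV$ there. For zero entering height, put $u_1:=\partial_su|_{s=0}$. Then
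$$\dot u_1=\mu(T)u_1+d\beta(V,T)+\tfrac{d}{dt}\beta(V).$$
By (3.1), $u_2:=u_1-\beta(V)$ solves $\dot u_2=\mu(T)u_2+\zeta(V)$. So the exit height has positive derivative in $s$. It is a smooth function of $s$ and of the entering height, and this function does not depend on $\rho$. By the implicit function theorem, some $s=O(\rho^2)$ makes it zero.

The final arc has a tubular neighbourhood of radius $c\rho$, with $c$ independent of $\rho$, on which the nearest point projection has uniformly bounded derivative. Extend $u$ by this projection and cut it off at distance $c\rho$. This gives a smooth $h$ with $|h|+\|dh\|=O(\rho)$, supported in a fixed compact set disjoint from $Z(f)$. For small $\rho$, the function $f+h$ is admissible and has the same zeros as $f$. The arc is horizontal for $f+h$, and after reparametrization it is a bridge. □

## 4. Elimination and prescription of zeros

As in [11], we cancel two zeros by tilting the graph along a horizontal arc between them. We must also control the remaining normal directions, the parts of the arc on which $\zeta$ degenerates, and the constraint $C$.

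**Proposition 4.1.** *Let $f$ be admissible and let $\gamma$ be a bridge from $p$ to $q$. Then there is an admissible function, equal to $f$ outside a prescribed neighbourhood of $\gamma$, whose zero set is $Z(f)\setminus\{p,q\}$.*

*Proof.* For functions of $t$, put $\mathcal Du:=\dot u-\mu(T)u$. Let $\psi_0:=t(1-t)$. By (3.3), along $\gamma$ we can write $\beta=\psi_0\eta$, where $\eta$ is smooth and nowhere zero, $\eta(T)=0$, and $\zeta=2\eta$ at $t=0$ and $t=1$.

Let $V_0$ be the shortest vector with $\eta(V_0)=1$, and put $w_0:=\zeta(V_0)$. At $t=0,1$ we have $w_0=2$ and $\mathcal D\psi_0=\pm1$. So we can fix $0<\delta<\min(\delta_0,1/2)$ such that
$$w_0>0\quad\text{and}\quad\mathcal D\psi_0+w_0>0\qquad\text{if }|t|\le\delta\text{ or }|t-1|\le\delta.\tag{4.1}$$
Put $I:=[-\delta,1+\delta]$ and $I_0:=[\delta,1-\delta]$. Choose $0\le\varphi\in C_c^\infty(0,1)$ with $\varphi=1$ on $I_0$.

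*Step 1: a generic tilt.* In tubular coordinates, let $v$ be a small constant covector annihilating $T$, viewed as a linear function of the normal variables. Add to $f$ the function $-\psi_0\varphi\,v$, cut off at a fixed small distance from $\gamma$. This preserves admissibility, the zero set, the bridge, $\zeta$ and (4.1). It replaces $\eta$ by $\eta+\varphi v$.

For each $t$, the $v$ with $\eta(t)+v\in\mathbb R\zeta(t)$ form a null set, since $v$ ranges over a space of dimension at least two. By Fubini's theorem we may choose $v$ so that, after the change,
$$\text{for almost every }t\in I_0,\text{ either }\zeta=0\text{ or }\zeta\wedge\eta\ne0.\tag{4.2}$$
Let $\varepsilon_0$ be given by Lemma 3.1 for the new $f$ and a compact neighbourhood of $\gamma$.

*Step 2: the direction and the amplitude of the main tilt.* Choose $K_1>0$ so that $\mathcal D\psi_0+w_0+K_1\varphi\psi_0>0$ on $I$, and put $\lambda(t):=\exp(K_1\int_0^t\varphi)$. Let $W\in\ker\eta$ be the vector representing $\zeta|_{\ker\eta}$. For $R>0$ define
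$$V:=\lambda(V_0+RW),\qquad\psi:=\beta(V)=\lambda\psi_0,\qquad w:=\zeta(V)=\lambda(w_0+R\|W\|^2).$$
The function $\psi$ does not depend on $R$, and
$$\kappa:=\mathcal D\psi+w>0\quad\text{on }I.$$
By (4.1), (4.2) and dominated convergence, the negative part of $w$ satisfies $\int_Iw^-\to0$ as $R\to\infty$.

Let $E>0$ solve $\mathcal DE=0$, $E(0)=1$, and let $\varepsilon_1>0$ be small. Fix $R$ so large that there is a smooth $r>w^-$ with $\int_Ir/E<\varepsilon_1$. Then
$$\psi_1:=E\Big(-\varepsilon_1+\int_0^tr/E\Big)$$
satisfies $-2\varepsilon_1E<\psi_1<0$ and $\mathcal D\psi_1+w=r+w>0$. Define
$$m:=E\,\Theta_{\varepsilon_1}\big((\psi-\psi_1)/E\big).$$
The properties of $\Theta_{\varepsilon_1}$ give
$$\psi-m\le\psi_1<0,\qquad0\le m\le\psi^++3\varepsilon_1E.\tag{4.3}$$
We take $\varepsilon_1$ small enough for two further properties to hold. First, $m$ vanishes near the ends of $I$, where $\psi<0$. Second,
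$$\operatorname{dist}\big(m\eta/\lambda,[0,\beta]\big)\le\varepsilon_0/2\quad\text{on }I,\tag{4.4}$$
which follows from (4.3) because $\psi^+\eta/\lambda$ is $0$ or $\beta$. Neither requirement depends on $R$.

Finally, $\mathcal Dm=\Theta'_{\varepsilon_1}\cdot(\mathcal D\psi-\mathcal D\psi_1)$. So $\kappa-\mathcal Dm$ is a convex combination of $\kappa$ and $\mathcal D\psi_1+w$. Hence there is $\kappa_0>0$ with
$$\kappa-\vartheta\,\mathcal Dm\ge\kappa_0\quad\text{on }I,\text{ for all }\vartheta\in[0,1].\tag{4.5}$$

*Step 3: the other normal directions.* Choose coordinates $(t,s,y)\in\mathbb R\times\mathbb R\times\mathbb R^{n-3}$ around $\gamma=\{s=0,\ y=0\}$ such that $\partial_s=V$ and $\partial_{y_i}\in\ker\eta$ along $\gamma$. Write
$$\beta=a\,dt+b\,ds+c\cdot dy.$$
Along $\gamma$ we have $ds=\eta/\lambda$, $a=0$, $b=\psi$ and $c=0$. By (3.1), $\partial_sa-\dot\psi=d\beta(V,T)=w-\psi\mu(T)$. That is,
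$$\partial_sa=\kappa\quad\text{along }\gamma.\tag{4.6}$$
At $t=0,1$, (3.2) and (3.3) show that $\partial_ya=0$ and that $\partial_yc$ has positive definite symmetric part.

Let $\mu_y$ be the $y$-component of $\mu$, and put $L:=\max_I(\|\partial_sc\|+m\|\mu_y\|)$. Let $\varphi_1\ge0$ be smooth, compactly supported in $(-\delta_0,1+\delta_0)\setminus\{0,1\}$, and equal to $1$ on $I$ outside a small neighbourhood of $\{0,1\}$. We claim that this neighbourhood and a constant $K_2>0$ can be chosen so that $Q:=\partial_yc+K_2\varphi_1\mathrm{Id}$ is invertible and
$$L\,\|\partial_ya\|\,\|Q^{-1}\|\le\kappa_0/2\quad\text{on }I.\tag{4.7}$$
Indeed, near $0$ and $1$ the norm $\|Q^{-1}\|$ is bounded independently of $K_2\varphi_1\ge0$, while $\partial_ya$ is small. This fixes the neighbourhood. On the rest of $I$, $\|Q^{-1}\|\to0$ uniformly as $K_2\to\infty$.

*Step 4: the perturbation.* Fix $\tau>0$ with $\tau m\|\eta\|/\lambda\le\varepsilon_0/2$ on $I$. Let $\rho_1:=c_0\rho^2$, where $c_0>0$ is fixed below and then $\rho\to0$. Put $h:=h_1+h_2$, where
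$$h_1:=-\tfrac12K_2\varphi_1(t)\|y\|^2\,\xi\Big(\frac{(s,y)}{4\rho}\Big),\qquad h_2:=m(t)\,\rho_1\sigma_\tau\Big(\frac{s}{\rho_1}\Big)\,\xi\Big(\frac y\rho\Big).$$
Then $h=O(\rho^2)$ and $dh=m\,\sigma_\tau'\,\xi\,ds+O(\rho)$, with $-\tau\le\sigma_\tau'\xi\le1$. By (4.4) and Lemma 3.1, $f+h$ is admissible for small $\rho$. The same lemma gives $Z(f+h_1)=Z(f)$.

Choose $s_0$ with $\operatorname{supp}\sigma_\tau\subset[-s_0,s_0]$. The box
$$B:=\{t\in I,\ |s|\le s_0\rho_1,\ \|y\|\le\rho\}$$
contains $p$, $q$ and the support of $h_2$, and for small $\rho$ it contains no other point of $Z(f)$. It remains to show that $\beta_{f+h}$ has no zero in $B$. On $B$ the cutoff in $h_1$ equals $1$. The coefficients in the expansions below are evaluated at $\gamma(t)$.

If $\|y\|\ge\rho/2$, the $y$-component of $\beta_{f+h}$ is $Qy-\partial_yh_2+O(\rho^2)$. Here $\|\partial_yh_2\|$ is at most a fixed constant times $c_0\rho$. We fix $c_0$ so small that this is at most $\|Qy\|/2$. Then there is no zero in this region for small $\rho$.

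If $\|y\|<\rho/2$, then $h_2=m\vartheta s$ and $\partial_th_2=\dot m\vartheta s$ for some $\vartheta\in[0,1]$. By (3.1) and (4.6), the $y$- and $t$-components of the equation $\beta_{f+h}=0$ read
$$Qy+s(\partial_sc+m\vartheta\mu_y)=O(s^2+\|y\|^2),$$
$$s(\kappa-\vartheta\,\mathcal Dm)+\partial_ya\cdot y=O(s^2+\|y\|^2),$$
with constants independent of $\rho$. The first equation gives $\|y\|\le L\|Q^{-1}\|\,|s|+O(s^2)$. The second, together with (4.5) and (4.7), then gives
$$\kappa_0|s|\le\tfrac12\kappa_0|s|+O(s^2).$$
For small $\rho$ this forces $s=0$, and hence $y=0$. But on $\gamma$ the $s$-component of $\beta_{f+h}$ is $\psi-m$, which is negative by (4.3). So there is no zero in $B$. □

We can now prove the abstract form of our main result.

**Theorem 4.1.** *Let $U$ be connected and of dimension at least three. Assume that $f_0$ is admissible and that $Z(f_0)$ is compact. Let $P\subset U$ be finite, possibly empty, and let $\iota:P\to\{-1,1\}$ have sum equal to the Poincaré–Hopf index of $\beta_{f_0}$ on $U$. Then, for every $\varepsilon>0$, there is an admissible $f$ such that $Z(f)=P$, $f=f_0$ on $P$, and every $x\in P$ is nondegenerate of index $\iota(x)$.*

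*Proof.* Let $x\in P$ with $\beta_{f_0}(x)\neq0$. Take coordinates $(s,y)$ centred at $x$ with $ds=\beta_{f_0}$ at $x$, and add
$$h:=\rho^2\sigma_\tau(s/\rho^2)\,\xi(y/\rho).$$
We have $dh=\sigma_\tau'\xi\,ds+O(\rho)$, so Lemma 3.1 applies for small $\tau$ and then small $\rho$. The point $x$ becomes a zero, and the value at $x$ is unchanged. In this way all points of $P$ become zeros.

Next we add at each $x\in P$ a quadratic form, cut off at a small scale, which makes $x$ nondegenerate of index $\iota(x)$. By transversality, a small compactly supported perturbation vanishing near $P$ then makes all the other zeros nondegenerate.

The resulting $f$ is admissible. Its zero set is compact and discrete, hence finite. Since $\beta_f=\beta_{f_0}$ outside a compact set, the total index is unchanged. The indices of the zeros outside $P$ therefore add up to $0$. Propositions 3.1 and 4.1 remove these zeros in pairs without changing $f$ near $P$. □

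**Remark 4.1.** 1– The theorem is false in dimension two. Let $U$ be the open unit disc. Choose a smooth $u$ on $\mathbb R^2$ whose restriction to the unit circle has exactly four critical points, all nondegenerate, and a unique global maximum point $a$. Let $\nabla u$ point inward at $a$ and at both minima, and outward at the other maximum. Take $f_0=0$, $C=T^*U$ and $g=du+\tau x_1dx_2$ with $\tau>0$ small. The total index is $0$.

If $\beta_f$ had no zero for some $f\in C^\infty_c(U)$, it would define a nonsingular foliation of a slightly larger disc. A leaf touches the circle from inside at a point $a_\tau$ near $a$. By the Poincaré–Bendixson theorem this leaf returns to the circle, first at some $b\ne a_\tau$. Stokes' formula gives $u(b)-u(a_\tau)=O(\tau)$, uniformly in $f$, so $b$ is near $a$. The short arc from $a_\tau$ to $b$, slightly modified near $a_\tau$, is then a transversal which meets one leaf twice. This is impossible in a disc.

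2– The function $h$ in Step 4 of Proposition 4.1 satisfies $\|h\|_\infty=O(\rho^2)$ and $\|D^2h\|_\infty=O(\rho^{-2})$. So nondegenerate zeros can already disappear when $\|h\|_\infty\to0$ and the product $\|h\|_\infty\|D^2h\|_\infty$ stays bounded. This is the borderline. If the product also tends to $0$, then $dh\to0$ by interpolation, and every nondegenerate zero survives by degree theory.

## 5. Applications to economies

Marginal pricing equilibria exist under general conditions [2, 3], and Guesnerie [12] showed that with nonconvex production all of them may fail to be Pareto optimal. Mas-Colell [15] showed that equilibrium price sets are essentially arbitrary when the consumers can be chosen freely. Here the consumers are fixed, and the technology changes by an arbitrarily small amount.

There are $\ell$ goods, finitely many consumers and one firm. Consumer $i$ has a demand function $x_i(p,w)$, an endowment $e_i$ and a profit share $\alpha_i$, where $\sum_i\alpha_i=1$. Put $e:=\sum_ie_i$ and $\mathbf 1:=(1,\dots,1)$. A *smooth technology* is a set
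$$Y=\{v+z\mathbf 1:\ v\in\mathbf 1^\perp,\ z\le f(v)\},$$
with $f$ smooth, whose outer normals have all coordinates positive. It satisfies free disposal, $Y-\mathbb R^\ell_+\subset Y$, because $z-f(v)$ increases with the quantity of every good. Prices are normalized by $p_\ell=1$.

**Definition 5.1.** A price $p\in\mathbb R^\ell_{++}$ *clears the markets* at $y\in\mathbb R^\ell$ if the incomes $w_i:=\langle p,e_i+\alpha_iy\rangle$ are positive and $\sum_ix_i(p,w_i)=e+y$. The pair $(y,p)$ is a *marginal pricing equilibrium* if in addition $y\in Y$ and $p\in N(Y;y)$.

We make the following assumption.

**(H)** There are an open set $\Omega\subset\mathbb R^\ell$ and a smooth map $F:\Omega\to\mathbb R^\ell_{++}$ such that $p$ clears the markets at $y$ if and only if $y\in\Omega$ and $p=F(y)$.

The equilibrium plans are then the generalized equilibria of $F$ over $Y$.

**Theorem 5.1.** *Let $\ell\ge4$, assume (H), and let $Y$ be a smooth technology. Let $U\subset\partial Y\cap\Omega$ be connected and relatively open, with $F$ non-integrable at every point of $U$. Assume that the equilibrium plans form a compact subset of $U$ and that $\operatorname{ind}(F,U)=1$. Then for every $y^*\in U$ and $\varepsilon>0$ there is a smooth technology $Y'$ such that:*

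(i) *$Y'$ is within Hausdorff distance $\varepsilon$ of $Y$, and $\partial Y\setminus U\subset\partial Y'$;*

(ii) *$(y^*,F(y^*))$ is the only marginal pricing equilibrium of the economy with technology $Y'$;*

(iii) *$y^*$ is a strict local maximizer of the profit $\langle F(y^*),\cdot\rangle$ on $Y'$.*

*Proof.* Let $f_0$ define $Y$, and identify $U$ with its projection on $\mathbf 1^\perp$. Let $C_0$ be the set of covectors $\pi$ on $\mathbf 1^\perp$ for which the linear form $dz-\pi$ on $\mathbb R^\ell$ has positive coefficients. This set is open and convex, and we put $C:=U\times C_0$.

On $\mathcal O:=\Omega\cap(U\times\mathbb R)$ write $\theta_F=\langle F,\mathbf 1\rangle(dz-g)$. Since $F$ and the normals of $Y$ are positive, $g$ and $df_0$ take their values in $C_0$. With the non-integrability of $F$, this shows that $f_0$ is admissible.

Every admissible $f$, extended by $f_0$, defines a smooth technology. Its equilibrium plans are the points of the graph over $Z(f)$. The restriction of $-\theta_F$ to the graph is a positive multiple of $\beta_f$, so the two notions of index agree. Theorem 4.1, applied with $P=\{y^*\}$ and $\varepsilon/\sqrt\ell$, gives (i) and (ii).

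Let $v^*$ be the projection of $y^*$. For large $R$, the germ $f(v)-R\|v-v^*\|^2$ is strictly concave and has a zero of index $1$ at $v^*$. Inserting it by Lemma 3.3 gives (iii). □

The assumptions hold in a very simple convex economy. Consider two consumers with Cobb–Douglas utilities $u_1(x)=\prod_hx_h^{a_h}$ and $u_2(x)=\prod_hx_h^{b_h}$, where $a$ and $b$ have positive coordinates with sum $1$. The first owns the firm and an endowment $0\ne e_1\in\mathbb R^\ell_+$. The second owns one unit of labour, $e_2=(0,\dots,0,1)$. The technology is linear: $Y=\{y:\langle q,y\rangle\le0\}$, with $q\in\mathbb R_{++}^\ell$ and $q_\ell=1$.

**Corollary 5.1.** *In this economy, let $\ell\ge4$ and let $a$, $b$, $e_2$ be linearly independent. Let $x^*\in\mathbb R^\ell_{++}$ be any bundle with $\langle q,x^*\rangle=\langle q,e\rangle$ and $x^*_\ell>b_\ell$. Then there are smooth technologies arbitrarily close to $Y$ for which the marginal pricing equilibrium is unique and has total consumption $x^*$.*

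*Proof.* Put $x:=e+y$. We have $w_2=1$, and market clearing reads $p_hx_h=a_hw_1+b_h$. Hence (H) holds with
$$\Omega=\{y:x\in\mathbb R^\ell_{++},\ x_\ell>b_\ell\},\qquad w_1=\frac{x_\ell-b_\ell}{a_\ell},\qquad F_h=\frac{a_hw_1+b_h}{x_h}.$$
Thus $\theta_F=w_1\,d\log u_1+d\log u_2$, and
$$\theta_F\wedge d\theta_F=d\log u_2\wedge dw_1\wedge d\log u_1 .$$
In the basis $(d\log x_h)$, the three factors have as coefficients $b$, a positive multiple of $e_2$, and $a$. So $F$ is non-integrable everywhere.

The set $U:=\partial Y\cap\Omega$ is convex. There is exactly one equilibrium, given by $p=q$ and $w_1=\langle q,e_1\rangle$. At this point, for $u,v\in q^\perp$,
$$J(u,v)=G\Big(u-\frac{u_\ell}{a_\ell}v^0,\,v\Big),\qquad G(u,v):=\sum_h\frac{q_h}{x_h}u_hv_h,\qquad v^0_h:=\frac{a_h}{q_h}-\frac{x_h}{\langle q,x\rangle},$$
and $v^0\in q^\perp$. Therefore
$$\frac{\det J}{\det G}=1-\frac{v^0_\ell}{a_\ell}=\frac{x_\ell}{a_\ell\langle q,x\rangle}>0.$$
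The index is $1$, and Theorem 5.1 applies. □

**Remark 5.1.** Taking $x_1^*$ close to $0$ makes the utilities of both consumers at the only equilibrium as small as we wish. Yet the original competitive allocation, reduced by $O(\varepsilon)$, remains feasible. Arbitrarily small nonconvexities can therefore make marginal pricing lose almost all the attainable utility.

## 6. Applications to stability of equilibrium

In this section $F$ is a smooth vector field on $\mathbb R^n$ and $S$ is a smooth domain. We begin with the main result.

**Theorem 6.1.** *Let $n\ge4$, and let $U\subset\partial S$ be connected and relatively open. Assume that $\operatorname{Eq}(F,S)\cap U$ is compact and that, at every $x\in U$, $F$ is non-integrable and $-F(x)\notin N(S;x)$. Let $P\subset U$ be finite, and let $\iota:P\to\{-1,1\}$ have sum $\operatorname{ind}(F,U)$. Then there are smooth diffeomorphisms $\Phi_k$ of $\mathbb R^n$ such that:*

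(i) *$\Phi_k\to\mathrm{Id}$ uniformly, and the maps $\Phi_k$, $\Phi_k^{-1}$ have a common Lipschitz constant;*

(ii) *the smooth domains $S_k:=\Phi_k(S)$ satisfy*
$$\operatorname{Eq}(F,S_k)=\big(\operatorname{Eq}(F,S)\setminus U\big)\cup P;$$

(iii) *each $x\in P$ is a nondegenerate equilibrium over $S_k$ of index $\iota(x)$, and it is coercive if $\iota(x)=1$.*

*Proof.* Choose a connected open set $U'$, relatively compact in $U$, which contains $P$ and $\operatorname{Eq}(F,S)\cap U$. Let $\varphi\in C_c^\infty(U)$ take values in $[0,1]$ and equal $1$ on $U'$. The field $X:=\nu+\varphi F/\|F\|$ satisfies $\langle X,\nu\rangle>0$ on $\partial S$ and $\langle X,F\rangle>0$ on $\overline{U'}$.

For small $\delta$, the map $(x,z)\mapsto x+zX(x)$, $|z|<\delta$, gives coordinates around $\partial S$ in which $S=\{z\le0\}$. Over $\overline{U'}$ we then have $\theta_F=\lambda\,(dz-g)$ with $\lambda>0$. Let $C$ be the bundle of open balls of a fixed radius larger than $\sup_{U'}\|g(\cdot,0)\|$. The function $f_0=0$ is admissible on $U'$.

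Apply Theorem 4.1 with $\varepsilon=\varepsilon_k\to0$. At the points of index $1$, use Lemma 3.3 to make $A_f$ positive definite. Extend the resulting functions $f_k$ by zero, and put
$$\Phi_k(x,z):=\big(x,\ z+f_k(x)\,\xi(z/\delta)\big),$$
with $\Phi_k=\mathrm{Id}$ outside the collar. If the $\varepsilon_k$ are small, these maps are diffeomorphisms. Property (i) holds because the $df_k$ are uniformly bounded.

In the collar, $S_k=\{z\le f_k(x)\}$, with outer conormal $dz-df_k$. The sets $S$ and $S_k$ differ only over a compact part of $U'$, in a region where $F\ne0$. Over $U'$, the equilibria of $S_k$ are exactly the points of the graph over $Z(f_k)=P$, and $f_k=0$ on $P$. This gives (ii). The restriction of $-\theta_F$ to the graph is $\lambda\beta_{f_k}$, which gives (iii). □

**Corollary 6.1.** *Let $n\ge4$, let $\partial S$ be connected, and let $F$ have no zero in $S$. Assume that the set*
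$$\Delta:=\{x\in\partial S:\ (\theta_F\wedge d\theta_F)(x)=0\ \text{ or }-F(x)\in N(S;x)\}$$
*is finite and contains no equilibrium. Then each of the following is achieved by some sequence $S_k=\Phi_k(S)$, where the $\Phi_k$ are diffeomorphisms converging uniformly to the identity.*

1– *$\operatorname{Eq}(F,S_k)=P$, for any given finite $P\subset\partial S\setminus\Delta$ with $\#P\ge|\chi(S)|$ and $\#P\equiv\chi(S)\pmod 2$. In particular, all equilibria can be removed if $\chi(S)=0$.*

2– *$\operatorname{Eq}(F,S_k)\to K$ in the Hausdorff metric, for any given nonempty compact $K\subset\partial S$.*

*Proof.* The set $U:=\partial S\setminus\Delta$ is connected and contains all equilibria. By Theorem 2.1, $\operatorname{ind}(F,U)=\chi(S)$. The conditions on $\#P$ allow us to choose signs with this sum, so Theorem 6.1 gives the first assertion. For the second, approximate $K$ by such sets $P$ and take a diagonal sequence. □

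The assumption on $\Delta$ holds for a generic field without zeros in $S$, by jet transversality. Indeed, $\theta_F\wedge d\theta_F=0$ has codimension $\binom{n-1}2\ge n-1$, the condition $F\in\mathbb R\nu$ has codimension $n-1$, and the two conditions are independent. For the field (1.1) with $\tau\ne0$ we have $\theta_F\wedge d\theta_F=-2\tau\,dx_n\wedge dx_1\wedge dx_2$, and $F$ is normal to the unit sphere only at the poles. So $\Delta$ consists of the south pole, which proves the claim made in the introduction.

If the approximating sets may have a different topology, we obtain an exact criterion in all dimensions. Its proof uses the classical link between non-integrability and ascending cycles, known in consumer theory through Ville's axiom [14].

**Theorem 6.2.** *Let $n\ge2$, and let $\bar x\in\partial S$ be a coercive equilibrium with $F(\bar x)\ne0$. The following assertions are equivalent:*

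(i) *$F$ is integrable near $\bar x$;*

(ii) *for every sequence of closed sets $S_k$ converging to $S$ in the sense of Painlevé–Kuratowski, there are points $x_k\in\operatorname{Eq}(F,S_k)$, for $k$ large, with $x_k\to\bar x$;*

(iii) *the same conclusion holds for every sequence of smooth domains with $S_k\to S$ and $\partial S_k\to\partial S$ in the Hausdorff metric.*

*Proof.* (i) ⇒ (ii). Write $F=\lambda\nabla u$ near $\bar x$, with $\lambda>0$. The restriction of $u$ to $\partial S$ has a critical point at $\bar x$ with negative definite Hessian $-J/\lambda$, and $u$ decreases along the inner normals. So $\bar x$ is the only maximizer of $u$ on $S\cap B$, for a small closed ball $B$ centred at $\bar x$. Maximizers $x_k$ of $u$ on $S_k\cap B$ therefore converge to $\bar x$. For large $k$ they are interior to $B$, and Taylor's formula gives $\nabla u(x_k)\in N(S_k;x_k)$.

(ii) ⇒ (iii) is immediate.

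(iii) ⇒ (i). Suppose that $F$ is non-integrable at points $\bar x_k\to\bar x$. Choose rigid motions tending to the identity which send $\bar x$ to $\bar x_k$ and $\nu(\bar x)$ to $F(\bar x_k)/\|F(\bar x_k)\|$. For large $k$, the moved domain has a coercive equilibrium at $\bar x_k$. By the inverse function theorem it has no other equilibrium in a fixed neighbourhood of $\bar x$. To contradict (iii), it is thus enough to prove the following claim.

*If $F$ is non-integrable at a coercive equilibrium $x_1$ of a smooth domain $S$, then for every small open ball $B$ centred at $x_1$ there is a smooth domain which equals $S$ outside $B$ and has no equilibrium in $B$.*

Take $B$ so small that $F$ is non-integrable on $B$, the set $B\setminus S$ is connected, and $x_1$ is the only equilibrium in $B$. Call a piecewise smooth path *ascending* if $\langle F,\dot\gamma\rangle>0$.

Any point of $B\setminus S$ can be joined to any other by an ascending path in $B\setminus S$. Indeed, $F^\perp$ is bracket generating there. Integral arcs of a field $X\perp F$ are limits of integral arcs of $X+\tau F$, $\tau\downarrow0$, which are ascending. By Theorem 2.2, the points reachable from a given point are therefore dense. The points from which a given point can be reached form a nonempty open set, so the two sets meet.

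Pick $x_2\in B\cap\partial S$ with $x_2\ne x_1$. As $x_2$ is not an equilibrium, the vector $T_2:=F(x_2)/\|F(x_2)\|-\nu(x_2)$ satisfies
$$\langle\nu(x_2),T_2\rangle<0<\langle F(x_2),T_2\rangle.$$
Take a short segment leaving $S$ through $x_1$ in the direction $\nu(x_1)$, and one entering $S$ through $x_2$ in the direction $T_2$. Join them by an ascending path in $B\setminus S$. Ascent is an open convex condition on the velocity, and $n\ge3$ because $F$ is non-integrable. So we can round the corners and remove the self-intersections. We obtain a smooth embedded ascending arc $\Gamma\subset B$, with ends interior to $S$, which meets $\partial S$ only at $x_1$ and $x_2$ and is straight near these points.

Attach to $S$ the tube of small radius $\rho$ around $\Gamma$, and let $\nu_1$ be the outer normal of the tube. There are three kinds of new boundary points.

- On the side of the tube, $\nu_1$ is orthogonal to the tangent $T$ of $\Gamma$, while $\langle F,T\rangle>0$. So $F\notin\mathbb R_+\nu_1$.
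- On the edge near $x_2$ we have $\langle\nu,T_2\rangle<0=\langle\nu_1,T_2\rangle<\langle F,T_2\rangle$. So $F\notin\mathbb R_+\nu+\mathbb R_+\nu_1$.
- On the edge near $x_1$ we have $x-x_1=\rho\nu_1+O(\rho^2)$, so $\langle F^{\tan}(x),\nu_1\rangle=-\rho J(\nu_1,\nu_1)+O(\rho^2)<0$. Every $v\in\mathbb R_+\nu+\mathbb R_+\nu_1$ satisfies $\langle v^{\tan},\nu_1\rangle\ge0$. Again $F\notin\mathbb R_+\nu+\mathbb R_+\nu_1$.

On both edges $\nu$ and $\nu_1$ are linearly independent. Let $G_0$ be the signed distance to $\partial S$, negative in the interior of $S$, and let $G_1:=\operatorname{dist}(\cdot,\Gamma)-\rho$. Put
$$S':=\{G_0-\Theta_\tau(G_0-G_1)\le0\}.$$
Its boundary differs from that of the union only where $|G_0|,|G_1|\le2\tau$. There the gradient of the defining function is a convex combination of $\nabla G_0$ and $\nabla G_1$. By compactness of the edges, for small $\tau$ the set $S'$ is a smooth domain with no equilibrium on the new part of its boundary. The point $x_1$ is now interior, and $F\ne0$ on $B$. This proves the claim. □

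**Remark 6.1.** 1– Each set $S_k$ in Theorem 6.1 is uniformly $r_k$-prox-regular for some $r_k>0$. If $P$ contains a point which is not an equilibrium over $S$, then [5, Theorem 4.1] forces $r_k\to0$. Thus the common radius in [5] cannot be replaced by a common Lipschitz bound and a fixed topological type, even if one asks only that *some* equilibria of $S_k$ approach $\operatorname{Eq}(F,S)$.

2– For $n=2$ every field is integrable. For $n=3$, Theorem 6.2 applies, but Theorem 4.1 fails by Remark 4.1. We do not determine which sets of equilibria can be obtained in that dimension by deformations that are not graphs.
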